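# The Price of Diversity: When Combining Comparisons and Ratings Reverses the Top

Claude

*Autonomous unpublished manuscript*

## Abstract

If ratings rank a set of entities correctly, and comparisons do too, will a model trained on both rank them correctly? We study this question for SCoRa, when the ratings are used to select the comparisons and the response model may be wrong. We determine all selection rules under which the ranking is always recovered. For unbounded rating scales, only uniform sampling qualifies. For bounded scales, pair weights must factorize, and no entity may get more than twice the weight of a neutrally rated one. The exponential rule proposed with SCoRa therefore never qualifies. For Gaussian scores and binary answers, any misclick rate in $(0,1/2)$ on comparisons makes it rank the best entities in reverse order, behind a constant fraction of all entities, although either part of the same dataset ranks them correctly. We then give an explicit correction that restores the order, and that agrees with SCoRa to first order when the model is right.

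## 1 Introduction

Platforms that score content often hold both ratings and comparisons. The SCoRa model of Fageot et al. (2026) fits them jointly, by treating each rating as a comparison with a learned threshold.

Its authors report two empirical findings. With uniformly drawn queries, SCoRa tolerates wrong root laws. With the correct root laws, mixing the two signals beats either one, provided that a first estimate $\tilde\theta$ is computed from the ratings and pairs are then drawn with probability proportional to $\exp(\tilde\theta_a+\tilde\theta_b)$. A deployed system would face model mismatch and active learning together.

This raises a question: *which active-learning rules keep the ranking right when the model is wrong?* We answer it completely for this two-phase protocol.

| Criterion | Safe rule, MAP | Exponential rule, MAP | Exponential rule, corrected |
|---|---|---|---|
| Limiting order under mismatch | Correct | Can be reversed | Correct |
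| Information gain on the best entity, relative to ratings | Bounded | Unbounded | Unbounded |

*Table 1. Summary of the results. The second row concerns binary answers and many Gaussian scores.*

**Related works.** Joint models of ratings and comparisons appear in Ye and Doermann (2014) and Perez-Ortiz et al. (2019). Goldberger and Rudi (2026) give an adaptive policy for mixing the two and prove its consistency within their model.

The closest results concern comparisons alone. Under product-form sampling, a misspecified Bradley–Terry fit ranks entities by a weighted Borda count (Siththaranjan et al., 2024; Tang et al., 2025; Lyu and Zhou, 2026). We reuse this argument. Tang et al. also show that other matchmaking schemes can misorder a transitive game. Noothigattu et al. (2020) show that maximum likelihood can reverse, on the union of two datasets, a preference that it infers from each. The underlying mechanism, averaging with unequal weights, is that of Simpson's paradox (see Gong and Meng, 2021).

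These works supply sufficient conditions and counterexamples. We obtain a necessary and sufficient condition, which shows that product form no longer suffices once ratings are added. Our reversal occurs with high probability under SCoRa's own Gaussian prior, for an arbitrarily small mismatch.

**Contributions.** First, we characterize the *safe* rules, those that recover the order under every monotone mismatch (Theorem 3.2).

Second, we prove that the exponential rule reverses the top of the ranking, for every budget of at least $A^{1+\delta}$ queries on $A$ entities (Theorem 4.1). Switching to a safe rule loses an unbounded factor of information on the best entity (Proposition 4.2).

Third, we remove this trade-off with a correction computed from the two SCoRa runs that the protocol already performs (Theorem 5.2).

**Structure.** Section 2 sets up the model and Section 3 characterizes safe rules. Section 4 studies the exponential rule, Section 5 gives the correction, and Section 6 concludes. The longer proofs are in the Appendix.

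## 2 SCoRa under Model Mismatch

### 2.1 Fitted and True Responses

There are $A$ entities with true scores $\theta_a$ and a true threshold $\theta_0$. We write $z_a=\theta_a-\theta_0$.

The learner picks symmetric, nondegenerate root laws $f$ and $g$ with finite exponential moments (Fageot et al., 2024). Let $\Phi_f$ and $\Phi_g$ be their cumulant generating functions. Given comparisons $(a,b,r)$ and ratings $(a,t)$, the SCoRa MAP estimator $\theta^*$ minimizes over $\vartheta$

$$
\frac{\sum_{a\ge1}\vartheta_a^2}{2\sigma_\beta^2}+\frac{\vartheta_0^2}{2\sigma_0^2}
+\sum_{(a,b,r)}\big[\Phi_f(\vartheta_a-\vartheta_b)-r(\vartheta_a-\vartheta_b)\big]
+\sum_{(a,t)}\big[\Phi_g(\vartheta_a-\vartheta_0)-t(\vartheta_a-\vartheta_0)\big].
$$

The *fitted links* $\varphi=\Phi_f'$ and $\gamma=\Phi_g'$ are smooth and odd, with positive derivatives. The range of $\gamma$ is $I=(-T,T)$, where $T\in(0,\infty]$ is the supremum of the support of $g$. Binary root laws give $\varphi=\gamma=\tanh$.

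The actual answers are independent given the queries. Their laws depend only on the query, have finite variance, and satisfy

$$
\mathbb E[r]=\mu_c(z_a-z_b),\qquad \mathbb E[t]=\mu_r(z_a)=:\tau_a .
$$

The *true links* $\mu_c:\mathbb R\to\varphi(\mathbb R)$ and $\mu_r:\mathbb R\to I$ are continuous and strictly increasing, and $\mu_c$ is odd. Both signals thus agree with the true order. The model is *correct* if $(\mu_c,\mu_r)=(\varphi,\gamma)$.

### 2.2 The Active-Learning Protocol

A *rule* is a continuous symmetric function $W:I^2\to(0,\infty)$. The protocol has three steps.

1. **Ratings.** Query $N_r$ independent uniform entities. Run SCoRa to obtain pilot scores $p_a=\theta_a^*-\theta_0^*$.
2. **Comparisons.** Query $N_c$ independent pairs of distinct entities, with probabilities proportional to $W(\gamma(p_a),\gamma(p_b))$.
3. **Joint fit.** Run SCoRa on all the data to obtain $\hat y_a=\theta_a^*-\theta_0^*$.

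A *product rule* has the form $W(s,t)=u(s)u(t)$ with $u>0$. The *exponential rule* of Fageot et al. (2026) is the case $u=\exp\circ\,\gamma^{-1}$.

### 2.3 The Limit of the MAP

Let $W_{ab}=W(\tau_a,\tau_b)$, and define

$$
L_r(y)=\sum_a\big[\Phi_g(y_a)-\tau_ay_a\big],\qquad
L_c(y)=\sum_{a<b}W_{ab}\big[\Phi_f(y_a-y_b)-\mu_c(z_a-z_b)(y_a-y_b)\big].
$$

The function $L_r$ is coercive with positive definite Hessian. The same holds for $L_c$ modulo constant vectors. So for $\kappa>0$, the function $L_r+\kappa L_c$ has a unique minimizer. By the implicit function theorem, it depends continuously on the numbers $\mu_c(z_a-z_b)$.

**Proposition 2.1.** *Fix $A$, and let $N_r\to\infty$ with $N_c/N_r\to\nu\in(0,\infty)$. Then $p_a\to\gamma^{-1}(\tau_a)$ and $\hat y\to y$ in probability, where*

$$
y=\arg\min\,(L_r+\kappa L_c),\qquad \kappa=\frac{A\nu}{\sum_{a<b}W_{ab}} .
$$

*Proof.* Express the loss in terms of $\vartheta_0$ and the differences $\vartheta_a-\vartheta_0$. Minimizing over $\vartheta_0$ turns the prior into a fixed quadratic form in the differences. Now multiply the loss by $A/N_r$. By the law of large numbers, the pilot loss tends pointwise in probability to $L_r$.

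If random convex functions converge pointwise in probability to a function with a unique minimizer, their minimizers converge to it in probability (Newey and McFadden, 1994, Theorem 2.7). This gives the limit of $p$. Since $W$ is continuous, the pair probabilities converge. The joint loss therefore tends to $L_r+\kappa L_c$, and the same theorem applies. ∎

The prior vanishes in this limit. The proposition and Section 3 thus also hold for any embedding of rank $A$, including all those in the experiments of Fageot et al. (2026).

For a product rule, set $u_a=u(\tau_a)$ and

$$
M(s)=\kappa\sum_{b=1}^A u_b\,\varphi(s-y_b),\qquad B(s)=\kappa\sum_{b=1}^A u_b\,\mu_c(s-z_b).
$$

Both functions are strictly increasing. Since $\varphi(0)=\mu_c(0)=0$, the optimality condition for $y$ reads

$$
\frac{\tau_a-\gamma(y_a)}{u_a}=M(y_a)-B(z_a). \tag{1}
$$

Fitting ratings alone sets the left side to zero, and fitting comparisons alone sets the right side to zero. Either fit gives the true order.

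## 3 Safe Active Learning

**Definition 3.1 (Safety).** A rule is *safe* if, for every $A$, every $\nu>0$, all scores and all true links, $z_a>z_b$ implies $y_a>y_b$.

**Theorem 3.2 (Characterization).** *Fix any root laws $f$ and $g$.*

- *If $T=\infty$, a rule is safe if and only if it is constant.*
- *If $T<\infty$, a rule is safe if and only if it is a product rule such that*

$$
\frac{u(t)}{T+t}\ \text{ is nonincreasing}\qquad\text{and}\qquad\frac{u(t)}{T-t}\ \text{ is nondecreasing}.
$$

*Proof.* In both cases, the stated condition says that $W$ is a product rule and

$$
t\mapsto\frac{t-m}{u(t)}\ \text{ is nondecreasing on } I,\ \text{ for every } m\in I. \tag{2}
$$

Indeed, for $T<\infty$, condition (2) passes to the limits $m=\pm T$, and every other $m$ is a convex combination of these two. For $T=\infty$, dividing by $|m|$ and letting $m\to\pm\infty$ shows that (2) forces $u$ to be constant. Constants satisfy (2).

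Assume (2), and suppose that $z_a>z_b$ but $y_a\le y_b$. Then $\tau_a>\tau_b$, so

$$
\frac{\tau_a-\gamma(y_a)}{u_a}\ \ge\ \frac{\tau_a-\gamma(y_b)}{u_a}\ \ge\ \frac{\tau_b-\gamma(y_b)}{u_b}.
$$

However, $M(y_a)-B(z_a)<M(y_b)-B(z_b)$. This contradicts (1), so the rule is safe. Necessity is proved in Appendix A. ∎

**Corollary 3.3.** *For $T<\infty$, every safe rule satisfies*

$$
(1-|t|/T)\,u(0)\ \le\ u(t)\ \le\ (1+|t|/T)\,u(0).
$$

*The exponential rule is unsafe for every choice of root laws.*

*Proof.* Compare $t$ with $0$ in the two monotonicity conditions. The second claim holds because $\exp\circ\,\gamma^{-1}$ is unbounded. ∎

Every positive concave $u$ is safe. The safe rule that favors top entities most is $u(t)=T+t$. For likes and dislikes, it weights each entity by its *like rate*. No rule that fails to factorize is safe, which excludes matching similar entities through $W(s,t)=e^{-|s-t|}$.

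## 4 How Wrong Can the Exponential Rule Be?

### 4.1 Reversal of the Top

We consider the following *large-catalogue regime*.

- The $z_a$ are i.i.d. from a fixed nondegenerate Gaussian law, labeled so that $z_1>z_2>\cdots$.
- Both root laws are binary, and the prior variances are fixed.
- Answers follow the model, except that each comparison is flipped independently with a fixed probability $\varepsilon\in[0,1/2)$. Thus $\mu_r=\tanh$ and $\mu_c=(1-2\varepsilon)\tanh$.
- $A\to\infty$, the ratio $N_c/N_r$ has a limit in $(0,\infty)$, and $n:=N_r/A\ge A^\delta$ for some fixed $\delta>0$.

The regime includes budgets at which most pairs are never compared. "With high probability" means with probability tending to one.

**Theorem 4.1 (Reversal).** *Use the exponential rule in this regime, with $\varepsilon>0$. There is $c_*>0$ such that, for every fixed $k$, the following hold with high probability.*

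1. *SCoRa fitted on the ratings alone ranks $1,\dots,k$ first, in this order. So does SCoRa fitted on the comparisons alone.*
2. *SCoRa fitted on both satisfies*

$$
\hat y_1<\hat y_2<\dots<\hat y_k<\hat y_a\qquad\text{for all }k<a\le c_*A .
$$

*Proof.* See Appendix B. ∎

### 4.2 The Cost of Switching to a Safe Rule

When $\varepsilon=0$, the Fisher information on $z_1$ under the design $(W_{ab})$ is

$$
\mathcal I_1=n\Big[\operatorname{sech}^2z_1+\kappa\sum_{b\ne1}W_{1b}\operatorname{sech}^2(z_1-z_b)\Big].
$$

The ratings contribute the first term, which is of order $ne^{-2z_1}$.

**Proposition 4.2.** *There are constants $c,C>0$ such that, with high probability, $\mathcal I_1\le Cne^{-2z_1}$ for all safe rules, while $\mathcal I_1\ge cne^{-z_1}$ for the exponential rule.*

*Proof.* Normalize a safe rule by $u(0)=1$. Corollary 3.3 gives $1-|\tau_a|\le u_a\le2$, so $\kappa W_{1b}\le C/A$ by the law of large numbers. Now use $\operatorname{sech}^2s\le4e^{-2s}$ and $\sum_be^{2z_b}\le CA$.

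For the exponential rule, $\kappa W_{1b}\ge ce^{z_1+z_b}/A$. Use $\operatorname{sech}^2s\ge e^{-2s}$ for $s\ge0$, and $\sum_{b\neq 1}e^{3z_b}\ge cA$. ∎

Since $z_1\to\infty$, every safe rule loses an unbounded factor.

### 4.3 Intuition

**Better entities are more exposed to the mismatch.** Misclicks cap the score that comparisons assign to an excellent entity, while ratings impose no cap. The MAP averages the two signals, and the exponential rule gives the capped one more weight on better entities. Near the top, this shift in weight outweighs the difference in quality.

**An informal calculation.** For one entity with score $z$ facing a very large catalogue tied at the threshold, (1) becomes

$$
\tanh y=\Big(1-2\varepsilon\,\frac{2\nu e^z}{1+2\nu e^z}\Big)\tanh z .
$$

With $\nu=1/8$ and $\varepsilon=0.05$, this peaks near $z=2.7$, and $z=6$ receives a lower score than $z=2$.

**Scope.** Theorem 4.1 is asymptotic, and $c_*$ can be very small. It assumes Gaussian scores and correctly modeled ratings. We make no claim about the size of the effect in the active-learning simulations of Fageot et al. (2026), which use $100$ entities with Cauchy scores.

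## 5 Restoring the Order

Discarding the ratings would restore the order, but would waste the main source of information on rarely compared entities. We instead change how the signals are averaged. The MAP uses a different weight for each entity. Our correction integrates one common weight function.

Consider a product rule with $u$ continuously differentiable. Set

$$
\hat u_a=u(\gamma(p_a)),\qquad
\hat\kappa=\frac{AN_c}{N_r\sum_{a<b}\hat u_a\hat u_b},\qquad
\hat M(s)=\hat\kappa\sum_b\hat u_b\,\varphi(s-\hat y_b).
$$

**Definition 5.1 (Corrected scores).** Let $q_a$ solve the monotone scalar equation

$$
\hat M(q_a)=\hat M(\hat y_a)-\frac{\gamma(p_a)-\gamma(\hat y_a)}{\hat u_a}. \tag{3}
$$

The corrected score of $a$ is

$$
S_a=p_a+\int_{p_a}^{q_a}\lambda(s)\,ds,\qquad
\lambda(s)=\frac{u(\gamma(s))\,\hat M'(s)}{\gamma'(s)+u(\gamma(s))\,\hat M'(s)} .
$$

If (3) has no solution for some $a$, we return $S=\hat y$.

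By (1), the right side of (3) estimates $B(z_a)$. So $q_a$ is the score that the comparisons assign to $a$.

**Theorem 5.2 (Correction).** *In the limit of Proposition 2.1:*

1. *For all true links, $z_a>z_b$ implies $S_a>S_b$ with high probability.*
2. *If the model is correct, $S-\hat y=O_P(1/N_r)$.*

*In the large-catalogue regime, with the exponential rule and with high probability:*

3. *If $\varepsilon>0$ and $k$ is fixed, $S$ ranks $1,\dots,k$ first, in this order.*
4. *If $\varepsilon=0$, then $\|S-\hat y\|_\infty\le A^{o(1)}/n$.*

*Proof.* See Appendix C. ∎

The differences in parts 2 and 4 are negligible next to the statistical scales $N_r^{-1/2}$ and $n^{-1/2}$. Under a correct model, the correction therefore keeps the whole first-order benefit of combining the signals.

## 6 Conclusion

Under model mismatch, two signals that agree on a ranking can produce a different one when fitted jointly. We identified exactly which rating-driven selection rules prevent this for SCoRa, and showed that none can concentrate comparisons on the top entities. The exponential rule does concentrate them, and a small misclick rate then reverses their order. The corrected scores allow the exponential rule to be used without this failure. We have not established whether they inherit the finite-sample monotonicity and Lipschitz resilience of the MAP.

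## Impact Statement

Scores learned from preferences decide which content is promoted. This work describes an error that penalizes the best content and does not vanish with more data, and it offers a remedy. The guarantees assume that all answers reflect a single order, so they do not address disagreement between users.

## Appendix A. Necessity in Theorem 3.2

Since $\nu$ is arbitrary in Definition 3.1, so is $\kappa$. We first describe the limit of large $\kappa$.

**Lemma A.1.** *Fix the $\tau_a\in I$, and fix arbitrary values in $\varphi(\mathbb R)$ for the comparison means in $L_c$. As $\kappa\to\infty$, the minimizer $y^\kappa$ of $L_r+\kappa L_c$ tends to the point $y^\infty$ that minimizes $L_r$ on the line $\arg\min L_c$.*

*Proof.* By optimality,

$$
L_r(y^\kappa)+\kappa\big(L_c(y^\kappa)-\min L_c\big)\le L_r(y^\infty).
$$

As $L_r$ is coercive and bounded below, $y^\kappa$ stays bounded and $L_c(y^\kappa)\to\min L_c$. Any limit point minimizes $L_c$ and has $L_r\le L_r(y^\infty)$, so it equals $y^\infty$. ∎

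### A.1 Safe Rules Factorize

**Lemma A.2.** *Every safe rule is a product rule.*

*Proof.* Take $s>s'$ in $I$ and distinct $t,t'\in I\setminus[s',s]$. Consider four entities with $\tau=(s,s',t,t')$. Put $z_1=z_2=0$. Choose $z_3,z_4$ ordered relative to $0$ and to each other as $t,t'$ are relative to $[s',s]$ and to each other, with $|z_3-z_4|\notin\{|z_3|,|z_4|\}$.

Let $h$ be smooth, odd and compactly supported, with $h(z_3-z_4)=1$ and $h(z_3)=h(z_4)=0$. For small $\eta$ of either sign, $\mu_c=\varphi+\eta h$ is a valid true link. Let $x(\eta)$ be the minimizer of $L_c$ with $x_2=0$, so that $x(0)=z$. Differentiating its optimality condition at $\eta=0$ gives

$$
H\dot x=W_{34}(e_3-e_4),
$$

where the $e_a$ are the basis vectors and $H$ is the graph Laplacian with positive weights $W_{ab}\varphi'(z_a-z_b)$. Let $v$ solve $Hv=e_1-e_2$. Then

$$
\dot x_1-\dot x_2=v^\top H\dot x=W_{34}(v_3-v_4).
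$$

Suppose that $v_3\ne v_4$. Then $x_1(\eta)<x_2(\eta)$ for some small $\eta$. By Lemma A.1, $y_1<y_2$ for some large $\kappa$. By continuity, this persists when $z_1$ is raised slightly with $\tau$ held fixed. Now $z$ and $\tau$ are in the same strict order, so some true link satisfies $\mu_r(z_a)=\tau_a$ for all $a$. Since $z_1>z_2$, this contradicts safety.

Hence $v_3=v_4$. Rows $j=3,4$ of $Hv=e_1-e_2$ then give

$$
v_j=v_2+(v_1-v_2)\,\frac{W_{1j}}{W_{1j}+W_{2j}} .
$$

As $v_1-v_2=v^\top Hv>0$, we obtain

$$
\frac{W(s,t)}{W(s',t)}=\frac{W(s,t')}{W(s',t')}. \tag{4}
$$

By continuity, (4) holds whenever $t,t'\notin(s',s)$. For arbitrary $t,t'$, cut $[s',s]$ at those of them that it contains, apply (4) to each piece, and multiply. So (4) holds for all arguments. Taking $s'=t'=0$ gives $W(s,t)=u(s)u(t)$ with $u(t)=W(t,0)/\sqrt{W(0,0)}$. ∎

### A.2 Safe Rules Vary Slowly

**Lemma A.3.** *Every safe product rule satisfies (2).*

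*Proof.* Suppose that $(s-m)/u(s)<(s'-m)/u(s')$ for some $s>s'$ and $m$ in $I$. Take $\tau=(s,s',m,\dots,m)$, with $A$ so large that the inequality still holds when $m$ is replaced by the average $\bar\tau$ of the $\tau_a$. Let $\mu_r=\gamma$ and $z_a=\gamma^{-1}(\tau_a)$, so that $z_1>z_2$.

First set all comparison means to zero. The minimizers of $L_c$ are then the constant vectors, so Lemma A.1 gives $\gamma(y_a)\to\bar\tau$ as $\kappa\to\infty$. Since $B=0$, equation (1) yields

$$
M(y_a)\longrightarrow\frac{\tau_a-\bar\tau}{u_a}.
$$

For some large $\kappa$ we thus have $M(y_1)<M(y_2)$, that is, $y_1<y_2$. By continuity, this persists for the valid true link $\mu_c=\eta\varphi$ with small $\eta>0$. This contradicts safety. ∎

Lemmas A.2 and A.3 complete the proof of Theorem 3.2.

## Appendix B. Proof of Theorem 4.1

Constants $c,C>0$ do not depend on $A$, $n$ or $k$. The symbol $\Lambda$ denotes a quantity of the form $\exp(C\sqrt{\log A})$. All three may change between occurrences. Note that $\Lambda/\sqrt n\to0$. In this appendix, $\nu=N_c/N_r$.

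We condition on scores with the following properties, which hold with high probability.

- $\max_a|z_a|\le C\sqrt{\log A}$.
- The empirical means of $e^{z}$, $e^{2z}$, $e^{3z}$ and $\mathbf 1\{|z|\le1\}$ are within a factor $2$ of their expectations.
- $z_j-z_{j+1}\ge1/\log A$ for $j\le k$.

The last property holds because the top spacings of a Gaussian sample, multiplied by $\sqrt{\log A}$, converge in law to positive random variables.

Here $u_a=e^{z_a}$. Set $\pi_a=u_a/\sum_bu_b$, $\rho=\kappa\sum_bu_b$ and $w_{ab}=\kappa u_au_b=\rho\pi_ae^{z_b}$. Then

$$
c\le\rho\le C,\qquad \frac1{\Lambda A}\le w_{ab}\le\frac{\Lambda}{A},\qquad \sum_{a<b}w_{ab}=A\nu,
$$

and

$$
M(s)=\rho\sum_b\pi_b\tanh(s-y_b),\qquad B(s)=\rho(1-2\varepsilon)\sum_b\pi_b\tanh(s-z_b).
$$

Let $y$ minimize $L_r+\kappa L_c$, and let $x$ be the minimizer of $L_c$ with $\sum_ax_a=0$.

### B.1 The Limiting Scores

**Lemma B.1.** *Let $\varepsilon>0$. There is a constant $z_*$ such that:*

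- *(a) $\|y\|_\infty\le C\sqrt{\log A}$ and $\|x\|_\infty\le C$.*
- *(b) If $z_a>z_b\ge z_*$, then $y_b-y_a\ge(z_a-z_b)/\Lambda$.*
- *(c) If $z_a>z_b$, then $B(z_a)-B(z_b)$ and $x_a-x_b$ are both at least $(z_a-z_b)/\Lambda$.*

*Proof.* (a) The loss at $y$ is at most its value at the origin, which is zero. Using $\log\cosh s\ge|s|-\log2$, we get

$$
\sum_b\Big[(1-|\tanh z_b|)\,|y_b|+\varepsilon\rho\, e^{z_b}\sum_a\pi_a|y_a-y_b|\Big]\le A(1+\nu)\log2 .
$$

At least $cA$ indices $b$ have $|z_b|\le1$, so the bracket is at most $C$ for one of them. It follows that $\sum_a\pi_a|y_a|\le C$. By Markov's inequality, there is a constant $K>0$ with

$$
M(K)\ge\rho(1-\varepsilon),\qquad M(-K)\le-\rho(1-\varepsilon),\qquad\text{whereas } |B|\le\rho(1-2\varepsilon). \tag{5}
$$

If $|y_a|>\max(K,|z_a|)$, the two sides of (1) have opposite signs. This bounds $y$.

The same argument applied to $L_c$ gives an index $b$ with $\sum_a\pi_a|x_a-x_b|\le C$. The optimality condition for $x$ is $M_x(x_a)=B(z_a)$, where $M_x(s)=\rho\sum_j\pi_j\tanh(s-x_j)$. The analogue of (5), centered at $x_b$, gives $|x_a-x_b|\le C$ for all $a$.

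(b) Keeping $M$ and $B$ fixed, define for real $s$ and $z$

$$
F(s,z)=e^{-z}(\tanh s-\tanh z)+M(s)-B(z).
$$

This function has $\partial_sF>0$ and changes sign in $s$. It therefore has a unique root $s=Y(z)$, which is smooth in $z$. By (1), $y_a=Y(z_a)$.

By (5), $F(K,z)\ge\rho\varepsilon-e^{-z}$. Hence $Y(z)<K$ once $z$ exceeds a constant. Moreover,

$$
B'(z)\le4\rho\, e^{-2z}\sum_b\pi_be^{2z_b}\le Ce^{-2z}.
$$

So there is a constant $z_*>0$ such that, for all $z\ge z_*$,

$$
\partial_zF(Y(z),z)\ \ge\ e^{-z}\big(\tanh z-\tanh K-\operatorname{sech}^2z-Ce^{-z}\big)\ \ge\ ce^{-z}.
$$

There we also have $\partial_sF\le1+\rho$, so $Y'(z)\le-ce^{-z}$. Integrating from $z_b$ to $z_a$ proves (b).

(c) On the range of the scores, $B'\ge1/\Lambda$. The claim for $x$ then follows from $M_x(x_a)=B(z_a)$ and $0<M_x'\le\rho$. ∎

### B.2 The Sampling Error

Let $\hat x$ be the SCoRa estimate from the comparisons alone.

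**Lemma B.2.** *With high probability, $\|p-z\|_\infty$ and $\|\hat y-y\|_\infty$ are at most $\Lambda/\sqrt n$. For $\varepsilon>0$, so is $\|\hat x-x\|_\infty$.*

*Proof.* For $\varepsilon=0$ we have $y=z$, so $\|y\|_\infty\le C\sqrt{\log A}$ in all cases. We use Bernstein's inequality in the following form. Consider independent terms bounded by $2$, whose second moments sum to at most $V$, with $V\ge\log A$. Their sum is within $C\sqrt{V\log A}$ of its mean with probability at least $1-A^{-2}$. In particular, with high probability every entity receives at least $n/2$ ratings.

*A maximum principle.* Summing the MAP optimality conditions gives $\theta_0^*/\sigma_0^2+\sum_a\theta_a^*/\sigma_\beta^2=0$, as in Proposition 3.1 of Fageot et al. (2026). Thus $\theta_0^*=-\omega\sum_b\hat y_b$, with $\omega=\sigma_0^2/(\sigma_\beta^2+A\sigma_0^2)<1/A$. So $G(\hat y)=0$, where

$$
G_a(v)=\frac{v_a-\omega\sum_bv_b}{\sigma_\beta^2}+\sum_{(a,t)}(\tanh v_a-t)+\sum_{(a,b,r)}\big(\tanh(v_a-v_b)-r\big).
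$$

The last two sums run over the observations involving $a$, with comparisons oriented from $a$.

Let $\|v\|_\infty\le C\sqrt{\log A}$ and $d=\|\hat y-v\|_\infty$. Suppose that $\hat y_a-v_a=d$, the other sign being symmetric. In passing from $v$ to $\hat y$, the first and third terms of $G_a$ do not decrease, and the second grows by at least $n\min(d,1)/\Lambda$. Therefore

$$
\min(\|\hat y-v\|_\infty,1)\le\Lambda\,\|G(v)\|_\infty/n. \tag{6}
$$

The same bound holds for $p$, with the comparison sum removed from $G$.

*The pilot.* Take $v=z$. The rating sums are centered, so Bernstein's inequality gives $\|G(z)\|_\infty\le\Lambda\sqrt n$. Now apply (6).

*The joint fit.* Take $v=y$. The rating sum of $a$ is $n(\tanh y_a-\tanh z_a)+O(\Lambda\sqrt n)$. Given the ratings, the comparisons are independent. By the pilot bound, the expected count of the pair $\{a,b\}$ is $nw_{ab}(1+O(\Lambda/\sqrt n))$. The comparison sum of $a$ is therefore

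$$
n\sum_bw_{ab}\big[\tanh(y_a-y_b)-\mu_c(z_a-z_b)\big]+O(\Lambda\sqrt n).
$$

The two main terms cancel by (1). So $\|G(y)\|_\infty\le\Lambda\sqrt n$, and (6) applies.

*Comparisons alone.* We use a level-set argument in the style of Simons and Yao (1999) and Han et al. (2023). Now $G^c(\hat x)=0$, where

$$
G^c_a(v)=\frac{v_a}{\sigma_\beta^2}+\sum_{(a,b,r)}\big(\tanh(v_a-v_b)-r\big).
$$

Summing over $a$ shows that $\xi=\hat x-x$ has zero sum. As above, $\|G^c(x)\|_\infty\le\Lambda\sqrt n$.

Let $U=\{a:\xi_a\ge\ell\}$ be a level set, and note that $\sum_{a\in U}\xi_a\ge0$. Sum $G_a^c(\hat x)-G_a^c(x)$ over $U$. The comparisons inside $U$ cancel, and $x$ is bounded, so

$$
\sum_{(a,b,r):\ a\in U,\ b\notin U}\min(\xi_a-\xi_b,1)\le\Lambda\sqrt n\,|U|. \tag{7}
$$

With high probability, each entity takes part in at most $\Lambda n$ comparisons. Also, every set $U$ with $|U|\le A/2$ has at least $n|U|/\Lambda$ comparisons with its complement. This follows from the Chernoff bound and a union bound over the at most $A^{|U|}$ sets of each size, because $n/\Lambda\gg\log A$.

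Fix one value of $\Lambda$ valid for (7) and these two facts. Let $d=2\Lambda^2/\sqrt n$, which is below $1$ for large $A$. If a level set has $1\le|U|\le A/2$, then by (7) at least $n|U|/(2\Lambda)$ crossing comparisons have $\xi_a-\xi_b\le d$. They reach at least $|U|/(2\Lambda^2)$ entities outside $U$. Lowering $\ell$ by $d$ thus multiplies $|U|$ by at least $1+1/(2\Lambda^2)$.

Starting from $\ell=\max\xi$, the level set exceeds $A/2$ entities after $O(\Lambda^2\log A)$ steps. The same holds for lower level sets starting from $\min\xi$, and the two resulting sets intersect. Hence $\max\xi-\min\xi=O(d\Lambda^2\log A)$. Since $\xi$ has zero sum, the claim follows. ∎

*Proof of Theorem 4.1.* Let $c_*$ be half the probability that a draw from the score law exceeds $z_*$. With high probability, $z_a>z_*$ for all $a\le c_*A$.

Take $j\le k$ and $a>j$, so that $z_j-z_a\ge1/\log A$. By Lemma B.1, $x_j-x_a\ge1/\Lambda$. If also $a\le c_*A$, then $y_a-y_j\ge1/\Lambda$. These gaps exceed the errors of Lemma B.2. So $p_j>p_a$ and $\hat x_j>\hat x_a$ for all $a>j$, while $\hat y_j<\hat y_a$ for $j<a\le c_*A$. ∎

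## Appendix C. Proof of Theorem 5.2

We start with two deterministic facts.

**Lemma C.1.** *Suppose that all the $q_a$ exist.*

- *(a) If $p_a>p_b$ and $q_a>q_b$, then $S_a>S_b$.*
- *(b) There are $s_0,s_1,s_2$ between $p_a$ and $q_a$ such that*

$$
S_a-\hat y_a=\Big(\lambda(s_0)-\frac{u(\gamma(p_a))\,\hat M'(s_1)}{\gamma'(s_2)+u(\gamma(p_a))\,\hat M'(s_1)}\Big)(q_a-p_a). \tag{8}
$$

*Proof.* For (a), write $S_a=\int_0^{p_a}(1-\lambda)+\int_0^{q_a}\lambda$, and note that $0<\lambda<1$.

For (b), rewrite (3) as

$$
\gamma(p_a)-\gamma(\hat y_a)=\hat u_a\big(\hat M(\hat y_a)-\hat M(q_a)\big).
$$

Hence $\hat y_a$ lies between $p_a$ and $q_a$. By the mean value theorem, $\gamma'(s_2)(p_a-\hat y_a)=\hat u_a\hat M'(s_1)(\hat y_a-q_a)$. Solve this for $\hat y_a$ and subtract it from $S_a=p_a+\lambda(s_0)(q_a-p_a)$. ∎

*Proof of Theorem 5.2.*

**Part 1.** By Proposition 2.1 and (1), the right side of (3) tends in probability to $B(z_a)$. This value lies in the open range of $M$, because $\mu_c$ takes values in $\varphi(\mathbb R)$. Also $\hat M\to M$ pointwise in probability, so all $q_a$ exist with high probability. If $z_a>z_b$, then $\tau_a>\tau_b$ and $B(z_a)>B(z_b)$. Thus $p_a>p_b$ and $q_a>q_b$ with high probability, and Lemma C.1(a) applies.

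**Part 2.** Under a correct model, $p$ and $\hat y$ both tend to $z$. Consider the two rescaled losses in the proof of Proposition 2.1. Up to an $O(1/N_r)$ prior term, their gradients at $z$ are $A/N_r$ times sums of $O(N_r)$ martingale differences of bounded variance. They are therefore $O_P(N_r^{-1/2})$. With high probability, the rating terms bound both Hessians below by a fixed positive multiple of the identity near $z$.

So $p-z$ and $\hat y-z$ are $O_P(N_r^{-1/2})$, and by (3) so is $q-p$. Near $z_a$, the functions $u\circ\gamma$, $\gamma'$ and $\hat M'$ are bounded away from zero, with Lipschitz constants that are $O_P(1)$. The first factor of (8) is thus $O_P(|q_a-p_a|)$, which gives $S_a-\hat y_a=O_P(1/N_r)$.

**Part 3.** By Lemma B.2 and (1), the right side of (3) equals $B(z_a)+O(\Lambda/\sqrt n)$, uniformly in $a$. The range of $\hat M$ is $(-\hat\rho,\hat\rho)$ with $\hat\rho=\rho+o(1)$, while $|B|\le\rho(1-2\varepsilon)$. So all $q_a$ exist. For $j\le k$ and $a>j$, Lemma B.1(c) gives $q_j>q_a$, and Theorem 4.1 gives $p_j>p_a$. Lemma C.1(a) concludes.

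**Part 4.** Here $y=z$, so Lemma B.2 bounds the last term of (3) by $\Lambda/\sqrt n$. Within distance $1$ of $\hat y_a$ we have $\hat M'\ge1/\Lambda$. Hence $q_a$ exists and $|q_a-p_a|\le\Lambda/\sqrt n$.

The logarithms of $u\circ\gamma$, $\hat M'$ and $\gamma'$ are Lipschitz with constants $1$, $2$ and $2$. The two weights in (8) therefore have log-odds within $5|q_a-p_a|$ of each other. Since the logistic function is $\tfrac14$-Lipschitz,

$$
|S_a-\hat y_a|\le\tfrac54\,(q_a-p_a)^2\le\Lambda/n ,
$$

and $\Lambda=A^{o(1)}$. ∎
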